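\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ATLsc}{\ensuremath{\mathsf{ATL}_{sc}}}
\newcommand{\ATLscs}{\ensuremath{\mathsf{ATL}^*_{sc}}}
\newcommand{\QCTL}{\ensuremath{\mathsf{QCTL}}}
\newcommand{\SL}{\ensuremath{\mathsf{SL}}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\Mov}{\mathsf{Mov}}
\newcommand{\Edg}{\mathsf{Edg}}
\newcommand{\X}{\mathbf{X}\,}
\newcommand{\G}{\mathbf{G}\,}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\str}[1]{\langle #1\rangle}
\newcommand{\rel}[1]{(\!|#1|\!)}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{Satisfiability of ATL with strategy contexts in turn-based games:\\
a direct proof}
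\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laroussinie and Markey proved that satisfiability of \ATLsc{}, the extension of
ATL with strategy contexts, is decidable over turn-based games. Their proof goes
through the decision procedure for quantified CTL.

We give a short direct proof, which uses only standard facts about automata on
infinite words and parity games. It provides finite models, and a
$(k+2)$-EXPTIME algorithm when strategy quantifiers are nested to depth $k\ge1$.
Decidability follows in the same way for concurrent games with given finite sets
of agents and moves, and for Strategy Logic in these two settings. We also give
a short proof of the non-elementary lower bound for turn-based games.
\end{abstract}

\section{Introduction}

Alternating-time temporal logic~\cite{AHK02} describes what coalitions of agents
can enforce in a game. Each of its quantifiers discards the strategies chosen
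before it. In \ATLsc{}~\cite{BDLM09,DLM10} and in Strategy Logic
(\SL)~\cite{CHP07,MMV10}, earlier strategies remain in force, so that one can
speak of equilibria, for example. Over arbitrary concurrent games this makes
satisfiability undecidable~\cite{TW12,LM15}; for \SL{} it is as hard as
second-order arithmetic~\cite{Psh26}.

Laroussinie and Markey~\cite{LM13} showed that satisfiability of \ATLsc{} is
decidable over \emph{turn-based} games, with no bound assumed on the number of
states or moves. They translate formulas into $\QCTL^*$, which is
$\mathsf{CTL}^*$ with quantification over propositions. Most of the work is then
done by results on that logic~\cite{LM14}: a translation from $\QCTL^*$ to
\QCTL{}, a finite-branching property obtained through monadic second-order logic
(MSO), an encoding into binary trees, a translation into tree automata, and
Rabin's regularity theorem. The journal version~\cite{LM15} also goes through
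\QCTL{}. A later treatment of \QCTL{}~\cite{LM24} avoids the binary encoding, by
developing complementation and alternation removal for alternating automata on
trees of arbitrary finite arity.

We prove the theorem with no intermediate logic, no encoding of trees and no
alternating automata, and we quote no theorem about tree automata or logics on
trees. There are three steps.
\begin{enumerate}
\item In a turn-based game, a whole strategy context can be replaced by
  \emph{one set of nodes} of the execution tree: those which the committed
  agents decline to move to.
\item A strategy quantifier then says that some labelling of the tree passes a
  counting check at every node and a regular check along every branch. We call
  such properties \emph{certifiable}. A finite parity game decides whether a
  certifiable property has a model, and builds a finite one.
\item The set of \emph{all} nodes at which a certifiable property holds can
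  itself be certified (Lemma~\ref{lem:mark}). This one lemma takes care of both
  negation and nesting.
\end{enumerate}
The proof takes up Section~\ref{sec:cert} and Section~\ref{sec:tb} as far as
Theorem~\ref{thm:main}. The rest of the paper treats complexity and the other
decidable cases of~\cite{LM13}. We do not revisit the undecidability result
of~\cite{LM13} for memoryless strategies.

The ingredients have well-known sources. Strategies are treated as labellings of
the execution tree in~\cite{DLM10,DLM12,LM13}, and labelling nodes with the
subformulas they satisfy is the usual method for $\mathsf{CTL}^*$~\cite{EL87}.
Counting conditions on successors come from Walukiewicz's automata for
MSO~\cite{Wal02}, and the statements of Section~\ref{sec:cert} belong to that
theory. The proof of Lemma~\ref{lem:mark} is a two-sided version of the
complementation argument of Gurevich and Harrington~\cite{GH82,Tho97}, with
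strategies recorded as relations between states, as in alternation
removal~\cite{MS95,Wal02}. Our contribution is the shorter route from \ATLsc{}
to these basic ideas.

\section{Definitions}

\subsection{ATL with strategy contexts}

A \emph{concurrent game structure} (CGS) has a countable set of states labelled
with atomic propositions, a finite set $\Agt$ of agents and a set $\mathcal M$
of moves. In state~$s$, agent~$a$ has a non-empty set
$\Mov(s,a)\subseteq\mathcal M$ of available moves, and each vector $m$ of
available moves determines a successor $\Edg(s,m)$. The CGS is
\emph{turn-based} if each state $s$ has an \emph{owner} whose move alone
determines $\Edg(s,m)$.

Our \emph{trees} are countable, rooted and unordered, and have no leaves. A node
may have infinitely many children. A \emph{path} is an infinite sequence of
nodes, each a child of the preceding one, and a \emph{branch} is a path from the
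root. A \emph{$\Sigma$-tree} $t$ has a label $t(v)$ from a finite alphabet
$\Sigma$ at each node~$v$, and $t_v$ is its subtree rooted at~$v$. We write
$(t,c)$ for $t$ with a further labelling~$c$, and we regard sets of nodes as
$\{0,1\}$-labellings.

The \emph{unwinding} of a CGS from a state is the tree of histories from that
state, a history being a finite sequence of successive states. A \emph{strategy}
for an agent picks an available move at every node. A \emph{context} $F$ gives a
strategy to each agent in some set $\mathrm{dom}\,F$. A path is an
\emph{outcome} of $F$ if each of its steps is produced by a vector of available
moves that agrees with~$F$.

The state formulas $\varphi$ and path formulas $\psi$ of \ATLscs{} are given by
\[
\varphi ::= p\mid\neg\varphi\mid\varphi\vee\varphi\mid\rel A\varphi\mid\str A\psi,
\qquad
\psi ::= \varphi\mid\neg\psi\mid\psi\vee\psi\mid\X\psi\mid\psi\U\psi,
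\]
where $A$ is a set of agents. State formulas are evaluated at a node $v$ of the
unwinding, under a context~$F$. Apart from the Boolean cases:
\begin{itemize}
\item $v\models_F\rel A\varphi$ if $v\models_{F\setminus A}\varphi$, where
  $F\setminus A$ is $F$ without the strategies of the agents in~$A$;
\item $v\models_F\str A\psi$ if one can give new strategies to the agents in $A$
  so that every outcome from $v$ of the resulting context $F'$ satisfies~$\psi$.
  Here $\psi$ is read as an LTL formula whose atoms are its maximal state
  subformulas, evaluated under~$F'$.
\end{itemize}
In the fragment \ATLsc{}, path formulas have the form $\X\varphi$ or
$\varphi\U\varphi'$, possibly negated. For a state formula $\varphi$, we read
$\str A\varphi$ as $\str A(\bot\U\varphi)$. A formula is \emph{satisfiable} in a
class of CGSs if it holds, under the empty context, at the root of an unwinding
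of one of them.

\subsection{Word automata and parity games}

An infinite sequence over a finite set of natural numbers, called priorities,
satisfies the \emph{parity condition} if the largest priority occurring
infinitely often is even. In a \emph{parity game}, Eve and Adam move a token
along a graph whose positions carry priorities from a finite set. A player who
cannot move loses, and Eve wins an infinite play exactly when it satisfies the
parity condition. We use three textbook facts.
\begin{description}
\item[(F1)] An LTL formula can be translated into an equivalent nondeterministic
  B\"uchi word automaton of exponential size~\cite{VW94}.
\item[(F2)] From a nondeterministic B\"uchi word automaton with $n$ states, one
  can build a deterministic parity automaton with $2^{O(n\log n)}$ states for
  the complement language~\cite{McN66,Pit07}.
\item[(F3)] In a parity game on an arbitrary graph, every position is won by one
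  of the players, and each player has a single positional strategy that wins
  from all the positions that this player wins. Games with $n$ positions and $d$
  priorities can be solved in time $n^{O(d)}$~\cite{EJ91,Zie98}.
\end{description}

\section{Certificates on trees}\label{sec:cert}

\subsection{Tests}

Consider non-empty countable families $x=(x_j)_{j\in J}$ of letters from a
finite alphabet~$\Delta$. For $N\ge1$, write $x\approx_N x'$ if each letter
occurs equally often in $x$ and $x'$, or at least $N$ times in both. A
\emph{counting condition} with \emph{threshold} $N$ is a property of families
that is invariant under~$\approx_N$. Each family is equivalent to a subfamily
with at most $N|\Delta|$ members, so a counting condition is given by a finite
table. Counting conditions are clearly closed under Boolean operations. They are
also closed under quantification:

\begin{lemma}\label{lem:count}
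If $P$ is a counting condition over $\Delta\times\Gamma$ with threshold $N$,
then ``$P(x,y)$ holds for some $y\in\Gamma^J$'' is a computable counting
condition on $x\in\Delta^J$, with threshold $N|\Gamma|$.
\end{lemma}

\begin{proof}
Given $y$ and $x\approx_{N|\Gamma|}x'$, we find $y'$ with
$(x,y)\approx_N(x',y')$, treating each $\delta\in\Delta$ separately. If $\delta$
occurs equally often in $x$ and $x'$, copy~$y$. Otherwise $\delta$ occurs at
least $N|\Gamma|$ times in both. Let $n_\gamma$ be the number of occurrences of
$(\delta,\gamma)$ in $(x,y)$, truncated at~$N$. Then $n_{\gamma_0}=N$ for
some~$\gamma_0$. Give each value $\gamma$ to $n_\gamma$ occurrences of $\delta$
in $x'$, and give $\gamma_0$ to all remaining occurrences. The table is computed
by trying every $y$ on families of bounded size.
\end{proof}

A \emph{local condition} on $\Delta$-trees assigns a counting condition to each
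letter. It holds at a node $v$ if the labels of the children of $v$ satisfy the
counting condition assigned to the label of~$v$.

\begin{definition}
A \emph{test} consists of a local condition and a nondeterministic B\"uchi word
automaton. A tree \emph{passes} it if the local condition holds at every node
and the automaton accepts no branch. A class $L$ of $\Sigma$-trees is
\emph{certifiable} if there is a test over some finite alphabet
$\Sigma\times\Gamma$ such that
\[
t\in L\iff (t,c)\text{ passes the test for some $\Gamma$-labelling }c .
\]
We call $c$ a \emph{certificate}.
\end{definition}

Certifiable classes are always given by their tests, and all constructions below
are effective. By (F1), a test can require that every branch satisfy a given LTL
formula; in particular it can constrain the label of the root. Certifiable
classes are closed under \emph{intersection}: pair the certificates, conjoin the
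local conditions, and take the union of the automata. They are closed under
\emph{existential quantification} of a component of the labelling: make that
component part of the certificate.

\paragraph{Runs.}
Let $L$ be certifiable. By (F2), take a deterministic parity automaton for the
branches that its test allows, with state set $D$ and initial state~$d_0$. Add
to the certificate at each node the state reached by this automaton just before
reading that node. These states are correct if the root carries $d_0$ and each
parent--child pair follows the transition function, which is a local condition.

We thus obtain a finite set $Q=\Gamma\times D$ with priorities, a subset
$I=\Gamma\times\{d_0\}$, and a local condition $\Lambda$ over $\Sigma\times Q$,
with unchanged threshold~$N$. Call a $Q$-labelling $r$ of $t$ a \emph{run} if
$(t,r)$ satisfies $\Lambda$ at every node and $r$ satisfies the parity condition
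on every branch. Then
\begin{equation}\label{eq:run}
t\in L\iff t\text{ has a run whose value at the root is in }I .
\end{equation}
The next two proofs use this notation.

\subsection{Marking subtrees}

For a class $L$ of $\Sigma$-trees, let $L^\sharp$ be the class of pairs $(t,Y)$
with $Y=\{v: t_v\in L\}$.

\begin{lemma}\label{lem:mark}
If $L$ is certifiable, then so is $L^\sharp$.
\end{lemma}

\begin{proof}
Given $t$, consider the following parity game. A round starts at a position
$(v,q)$, where $v$ is a node and $q\in Q$; this position has the priority
of~$q$. Eve picks a map $h$ from the children of $v$ to~$Q$. It must be
\emph{legal}, meaning that $\Lambda$ holds at $v$ when $v$ is given the value
$q$ and its children the values~$h$. From the intermediate position $(v,q,h)$,
of priority~$0$, Adam picks a child $w$ and moves to $(w,h(w))$.

A run on $t_v$ with root value $q$ tells Eve how to win from $(v,q)$.
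Conversely, a winning strategy from $(v,q)$ builds such a run from the top down.
So, by~\eqref{eq:run}, $t_v\in L$ if and only if Eve wins from $(v,q)$ for some
$q\in I$. It is therefore enough to certify her winning region.

The certificate gives each node $v$ a set $W(v)\subseteq Q$ and a relation
$R(v)\subseteq Q\times Q$. A \emph{thread} is an infinite sequence
$(v_0,q_0)(v_1,q_1)\cdots$ in which $v_0v_1\cdots$ is a path, starting anywhere,
and $(q_i,q_{i+1})\in R(v_{i+1})$ for all~$i$. We impose the following
conditions, the first three for all $v$ and~$q$.
\begin{enumerate}
\item[(a)] If $w$ is a child of $v$ and $(q,q')\in R(w)$, then
  $q\in W(v)\iff q'\in W(w)$.
\item[(b)] If $q\in W(v)$, then some legal $h$ at $(v,q)$ has
  $(q,h(w))\in R(w)$ for every child~$w$.
\item[(c)] If $q\notin W(v)$, then every legal $h$ at $(v,q)$ has
  $(q,h(w))\in R(w)$ for some child~$w$.
\item[(d)] A thread satisfies the parity condition if and only if
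  $q_0\in W(v_0)$.
\end{enumerate}
These conditions form a test. Indeed (a) is local, and (b) and (c) are local by
Lemma~\ref{lem:count}. A B\"uchi automaton with $O(|Q|^2)$ states detects a
violation of (d) along a branch: it skips a prefix, guesses a thread, and
guesses and checks the largest priority that recurs on it.

Suppose that (a)--(d) hold. If $q\in W(v)$, let Eve play from $(v,q)$ as in~(b).
By (a) she can always continue to do so. The play traces a thread, so she wins
by~(d). If $q\notin W(v)$, let Adam answer as in~(c). By (a) he can always
continue to do so. Either Eve gets stuck, or the play traces a thread and he
wins by~(d). Hence $W$ is exactly Eve's winning region.

Conversely, let $W$ be her winning region, and fix the two positional strategies
given by~(F3). For a child $w$ of $v$, put $(q,q')$ in $R(w)$ if one round can
lead from $(v,q)$ to $(w,q')$ when the winner of $(v,q)$ follows their fixed
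strategy. Then (b) and (c) hold. So does (a), since a winning strategy never
leaves the winning region of its player. By (a), all positions of a thread have
the same winner. As that player's strategy is positional, the thread comes from
a play that follows it. This gives~(d).

Thus $L^\sharp$ is certified by (a)--(d) together with the local condition
$v\in Y\iff W(v)\cap I\ne\emptyset$.
\end{proof}

\subsection{Emptiness}

\begin{lemma}\label{lem:empty}
It is decidable whether a certifiable class $L$ is empty. If it is not, one can
compute a finite $\Sigma$-labelled graph whose unwinding from some vertex
belongs to~$L$.
\end{lemma}

\begin{proof}
Let $\Delta=\Sigma\times Q$, with the priorities of~$Q$. Consider the finite
parity game in which, from $\delta\in\Delta$, Eve picks a list
$\delta_1,\dots,\delta_n$ with $1\le n\le N|\Delta|$ that $\Lambda$ allows as
the labels of the children of a $\delta$-node. Adam then picks an index $j$, and
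play continues from~$\delta_j$. We show that $L\neq\emptyset$ if and only if Eve
wins from some $\delta_0\in\Sigma\times I$, which is decidable by~(F3).

If $t\in L$, with a run $r$ as in~\eqref{eq:run}, Eve wins by walking down
$(t,r)$. At each node she selects at most $N|\Delta|$ children whose family of
labels is $\approx_N$-equivalent to that of all the children, and lists their
labels. She then goes to the child that Adam picks.

Conversely, suppose that she wins from $\delta_0$, and fix her positional
strategy. Form a graph on the pairs $(\delta,i)$ with $\delta$ winning for Eve
and $1\le i\le N|\Delta|$. The vertex $(\delta,i)$ has label $\delta$ and
successors $(\delta_1,1),\dots,(\delta_n,n)$, where $\delta_1,\dots,\delta_n$ is
her list at~$\delta$. The unwinding from $(\delta_0,1)$ satisfies $\Lambda$
everywhere, and its branches are plays that follow her strategy. So its
$Q$-component is a run, and its $\Sigma$-component is in~$L$.
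\end{proof}

\section{Turn-based case}\label{sec:tb}

Fix an \ATLscs{} formula $\Phi$, and let $\AP$ be its set of propositions. Let
$O$ consist of the agents occurring in $\Phi$ and one extra agent, and put
$\Sigma=2^{\AP}\times O$. The unwinding of a turn-based CGS is a $\Sigma$-tree,
once every owner not occurring in $\Phi$ is recorded as the extra agent.
Conversely, a countable $\Sigma$-labelled graph without dead ends is a
turn-based CGS, in which the owner of a state moves by naming a successor.

We now replace contexts by sets $B$ of \emph{blocked} nodes. In a
$\Sigma$-tree, let $T_A$ be the set of nodes whose parent is owned by a member
of~$A$. Write $B\to_A B'$ if $B'$ agrees with $B$ outside $T_A$, and every node
owned by a member of $A$ has exactly one child outside~$B'$. A path
$v_0v_1\cdots$ \emph{avoids} $B$ if $v_i\notin B$ for all $i\geq1$. For each
state subformula $\varphi$ of $\Phi$ and each set $B$ of nodes, define a set of
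nodes $\sem\varphi_B$. Propositions and Boolean operators have their usual
meaning, and:
\begin{itemize}
\item $\sem{\rel A\varphi}_B=\sem\varphi_{B\setminus T_A}$;
\item $v\in\sem{\str A\psi}_B$ if, for some $B'$ with $B\to_AB'$, every path
  from $v$ that avoids $B'$ satisfies $\psi$, when the maximal state subformulas
  $\varphi_1,\dots,\varphi_n$ of $\psi$ are interpreted by the sets
  $\sem{\varphi_i}_{B'}$.
\end{itemize}
The choices allowed by $\to_A$ at different nodes are independent. Hence, by
induction on~$\varphi$:
\begin{equation}\label{eq:sub}
\text{whether $v\in\sem\varphi_B$ depends only on $t_v$ and on the part of $B$
strictly below $v$.}
\end{equation}

\begin{proposition}\label{prop:sem}
In the unwinding of a turn-based CGS, $v\models_\emptyset\Phi$ if and only if
$v\in\sem\Phi_\emptyset$.
\end{proposition}

\begin{proof}
Let $F$ be a context for agents occurring in~$\Phi$. Let $B_F$ consist, for each
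node owned by an agent of $\mathrm{dom}\,F$, of all its children except the one
to which that agent's strategy leads. The outcomes of $F$ are the paths
avoiding~$B_F$, and $B_{F\setminus A}=B_F\setminus T_A$. Moreover, the owner of
a node can move to any of its children. So, as the new strategies of $A$ vary,
the resulting contexts $F'$ yield exactly the sets $B_{F'}=B'$ with
$B_F\to_AB'$. The definitions of $v\models_F\varphi$ and of
$v\in\sem\varphi_{B_F}$ therefore agree clause by clause.
\end{proof}

These clauses can be written in MSO, so Rabin's theorem~\cite{Rab69} would give
decidability at this point. Lemma~\ref{lem:mark} lets us do without it.

\begin{proposition}\label{prop:cert}
For each state subformula $\varphi$ of $\Phi$, the class
$K_\varphi=\{(t,B,Y): Y=\sem\varphi_B\}$ is certifiable.
\end{proposition}

\begin{proof}
We use induction on $\varphi$, and closure under intersection and existential
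quantification. For a proposition, $K_\varphi$ is given by a local condition.
For a Boolean operator, quantify over the sets certified for its arguments, and
compare them with $Y$ node by node. The relations $B'=B\setminus T_A$ and
$B\to_AB'$ are tests, each made of a local condition and a condition on the
root. This settles the release operator, since
$(t,B,Y)\in K_{\rel A\varphi}$ if and only if $(t,B',Y)\in K_\varphi$ for
$B'=B\setminus T_A$.

For $\str A\psi$, let $L$ be the class of pairs $(t,B)$ for which there are sets
$B',Y_1,\dots,Y_n$ such that
\begin{enumerate}
\item[(i)] $B\to_AB'$;
\item[(ii)] $(t,B',Y_i)\in K_{\varphi_i}$ for each maximal state subformula
  $\varphi_i$ of~$\psi$;
\item[(iii)] every branch satisfies the LTL formula
  $(\X\G\neg B')\Rightarrow\psi[Y_1/\varphi_1,\dots,Y_n/\varphi_n]$.
\end{enumerate}
This class is certifiable, and consists of the pairs whose root lies in
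$\sem{\str A\psi}_B$. By~\eqref{eq:sub} we have $K_{\str A\psi}=L^\sharp$, which
is certifiable by Lemma~\ref{lem:mark}.
\end{proof}

\begin{theorem}\label{thm:main}
Satisfiability of \ATLscs{}, and hence of \ATLsc{}, in turn-based CGSs is
decidable. A formula that has a turn-based model has a computable finite one,
with at most one agent besides those it mentions.
\end{theorem}

\begin{proof}
Intersect $K_\Phi$ with the test ``$B$ is empty and the root is in $Y$'', and
quantify $B$ and $Y$ away. By Proposition~\ref{prop:sem}, the resulting
certifiable class contains the unwinding of a turn-based CGS exactly when $\Phi$
holds at its root. Apply Lemma~\ref{lem:empty}. If the class is empty, $\Phi$
has no turn-based model. Otherwise the finite graph given by the lemma is one.
\end{proof}

\paragraph{Complexity.}
Measure a test by the maximum $s$ of $|\Phi|$, $\log|\Gamma|$, $\log N$ and the
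number of states of its automaton. Intersections and quantifications have an
additive cost. Lemma~\ref{lem:mark} turns $s$ into $2^{s^{O(1)}}$: we have
$|Q|\le2^{s^{O(1)}}$, and the new test has $|Q|+|Q|^2$ certificate bits,
threshold $N|Q|$ and $O(|Q|^2)$ states. That lemma is used once for each
strategy quantifier. For \ATLsc{}, the automaton for (iii) has a constant number
of states.

So if strategy quantifiers are nested to depth $k\ge1$, every test has measure
at most some $s$ that is $k$-fold exponential in~$|\Phi|$. All tables can be
computed, and the game of Lemma~\ref{lem:empty} solved, in time doubly
exponential in $s^{O(1)}$. The algorithm thus runs in $(k+2)$-EXPTIME for
\ATLsc{}, within the bound $(k+3)$-EXPTIME stated in~\cite{LM13}. For \ATLscs{},
(F1) adds one exponential. We do not claim that these bounds are optimal, but
the height of the tower cannot be bounded:

\begin{theorem}\label{thm:hard}
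Satisfiability of \ATLsc{} in turn-based CGSs is $k$-EXPTIME-hard for every~$k$.
\end{theorem}

\begin{proof}
Consider sentences $\theta=\mathsf Q_1x_1\cdots\mathsf Q_nx_n\,\chi$, where
$n\ge1$, $\chi$ is an LTL formula, and the quantifiers range over subsets
of~$\mathbb N$. Deciding their truth is $k$-EXPSPACE-hard for
every~$k$~\cite{SVW87}. As in the lower bounds for model
checking~\cite{DLM12,MMPV14}, we let strategies stand for the quantified sets.
We use agents $0,\dots,n$ and propositions $z,p,e_1,\dots,e_n$. Let
\[
\Psi=\str\emptyset\G\bigwedge_{i=1}^n\Bigl[
 \bigl(z\Rightarrow\str0\X z\wedge\str0\X(e_i\wedge\neg z)\bigr)\wedge
 \bigl(e_i\Rightarrow\str i\X p\wedge\str i\X\neg p\bigr)\Bigr].
\]
Obtain $\theta^*$ from $\theta$ by putting $\str\emptyset$ before each temporal
operator, and replacing $\exists x_i$ by $\str i$, $\forall x_i$ by
$\neg\str i\neg$, and each atom $x_i$ by $\str0\X(e_i\wedge\str\emptyset\X p)$.
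We claim that $\Psi\wedge\str0\bigl((\str\emptyset\G z)\wedge\theta^*\bigr)$ has
a turn-based model if and only if $\theta$ is true.

An agent who can force each of two incompatible properties in one step, under
the empty context, owns the current node. So in a turn-based model of $\Psi$,
agent $0$ owns the $z$-nodes and agent $i$ owns the $e_i$-nodes. A strategy of
agent $0$ that enforces $\G z$ then has a single outcome $v_0v_1\cdots$. Given
such a strategy, associate with each strategy of agent $i$ the set of those $j$
for which it moves to a $p$-node from some $e_i$-child of~$v_j$. By $\Psi$,
every subset of $\mathbb N$ arises in this way. The translation of $x_i$ holds
at $v_j$ exactly when $j$ is in this set, and the temporal operators follow
$v_0v_1\cdots$. Hence $\theta^*$ holds at $v_0$ if and only if $\theta$ is true.

It remains to see that $\Psi\wedge\str0\G z$ has a turn-based model. Take a
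$z$-state of agent $0$, with a loop and with an edge to an $e_i$-state of agent
$i$ for each $i\geq 1$. Let each $e_i$-state lead to two sinks, one labelled $p$
and one unlabelled.
\end{proof}

\section{Bounded action alphabet}\label{sec:ba}

We now allow concurrent games, but finite sets $\Agt$ and $\mathcal M$ are given
along with~$\Phi$. Only the description of games and contexts changes.

Label each node $v$ of an unwinding with its propositions, the non-empty sets
$\Mov(v,a)$, and the set $E(v)\subseteq\mathcal M^{\Agt}$ of move vectors that
lead from its parent to~$v$ (arbitrary at the root). These labels satisfy a
local condition:
\begin{equation}\label{eq:wf}
\text{the sets $E(w)$, for $w$ a child of $v$, are non-empty and partition }
\textstyle\prod_a\Mov(v,a).
\end{equation}
Conversely, a labelled graph satisfying~\eqref{eq:wf} is a CGS, in which a
vector $m$ leads to the successor $w$ with $m\in E(w)$.

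A context $F$ is itself a labelling over a finite alphabet: $F(v)$ is a partial
map from $\Agt$ to~$\mathcal M$. Releasing $A$ erases the entries for~$A$. Write
$F\to_AF'$ if, at every node, $F'$ agrees with $F$ outside $A$ and gives an
available move to each member of~$A$. The outcomes of $F$ are the paths that
avoid the set $B_F$ of non-root nodes $w$ such that no vector in $E(w)$ extends
the value of $F$ at the parent of~$w$. Release, $\to_A$ and the definition of
$B_F$ are all tests, and they make sense for every labelling $F$ by partial
maps.

\begin{theorem}\label{thm:ba}
Given finite sets $\Agt$ and $\mathcal M$ and an \ATLscs{} formula $\Phi$, it is
decidable whether $\Phi$ is satisfiable in a CGS with these agents and moves. If
it is, it has a finite model of this kind. For \ATLsc{} formulas of nesting
depth $k\geq1$, the problem is in $(k+2)$-EXPTIME.
\end{theorem}

\begin{proof}
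Define $\sem\varphi_F$ as in Section~\ref{sec:tb}, using the operations just
described. On contexts this is the semantics of \ATLscs{} verbatim, and whether
$v\in\sem\varphi_F$ depends only on the subtree of $(t,F)$ at~$v$. The proof of
Proposition~\ref{prop:cert} applies with $F,F'$ in place of $B,B'$, except that
(iii) uses the set $B_{F'}$, which we add to the certificate. Conclude as in
Theorem~\ref{thm:main}, also imposing~\eqref{eq:wf}. The alphabet $\Sigma$ now
has doubly exponential size, but it does not enter into $|Q|$, so the time bound
is unchanged.
\end{proof}

\section{Results for Strategy Logic}

The logic \SL{}~\cite{MMV10}, over a finite set $\Agt$ of agents, adds two
operators to LTL. The quantifier $\langle\!\langle x\rangle\!\rangle\varphi$
stores some strategy in the variable~$x$, and the binding $(a,x)\varphi$ hands
that strategy to agent~$a$. Formulas are evaluated under an \emph{assignment} of
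strategies to variables and agents. The operators $\mathbf X$ and $\mathbf U$
follow the unique outcome of the agents' current strategies. As
in~\cite{MMV10}, every move is available to every agent, so that strategies can
be shared.

\begin{theorem}
Satisfiability of \SL{} sentences is decidable in turn-based CGSs, and also in
CGSs with a given finite set of moves. In each of these classes, a satisfiable
sentence has a finite model.
\end{theorem}

\begin{proof}
Let $Z$ consist of the agents and of the variables of the sentence. The truth of
a sentence does not depend on the initial assignment, so we may take all
assignments to be total on~$Z$. We represent them by labellings.

For a given set $\mathcal M$ of moves, use the trees of Section~\ref{sec:ba}
with $\Mov(v,a)=\mathcal M$. An assignment labels each node with an element of
$\mathcal M^Z$, and its restriction to $\Agt$ defines the blocked nodes as
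before.

For turn-based games, use the trees of Section~\ref{sec:tb} with $O=\Agt$. At a
node, a strategy matters only through the child to which it leads when the owner
plays it. An assignment is thus represented by sets $S_u$, for $u\in Z$, each
containing exactly one child of every node, and all such tuples of sets occur. A
non-root node is blocked if it is not in $S_a$, where $a$ owns its parent.

In both cases, a local condition says that a labelling represents an assignment;
we impose it throughout. A quantifier changes one component of the labelling,
and a binding copies one component to another. Both relations are local. The
temporal operators keep the assignment and follow the path that avoids the
blocked nodes. So, for each of these four operators, truth at the root is
expressed by conditions of the form (i)--(iii). Truth at a node depends only on
its labelled subtree, and Lemma~\ref{lem:mark} completes the induction as in
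Proposition~\ref{prop:cert}.

Finally, require the sentence to hold at the root, quantify the assignment away,
and apply Lemma~\ref{lem:empty}. In the turn-based case, the finite graph
becomes a CGS by mapping one sufficiently large finite set of moves onto the
successors of each vertex.
\end{proof}

\section{Conclusion}

In turn-based games, and in games with finitely many given moves, a strategy
context takes a bounded number of bits per node and is updated by local rules.
A strategy quantifier then asserts the existence of a certificate. One parity
game turns certificates for a formula into certificates for the set of nodes
where it holds, and a second one decides whether a certificate exists. In
arbitrary concurrent games the first step fails, since a move can no longer be
recorded in a bounded label.

\end{document}
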